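# How Small Can the King Be? Memory Against Finite Automata in the Big Match

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortnow and Kimmel showed that a randomized first player can score almost 1 in the Big Match against every deterministic finite automaton. We ask how many states he needs if he is a probabilistic automaton himself and his opponent has $k$ states. For every fixed $0<\epsilon<1/2$ we prove:

- If his transition table is drawn at random before the game and kept secret, then $(\log k)^{O(1)}$ states suffice to score $1-\epsilon$. The table is not counted as memory. If the bound on states need only hold with probability $1-\epsilon$, he does not have to know $k$.
- Even with a secret table, he needs $\Omega((\log k)^{1/3})$ states to guarantee $1/2+\epsilon$.
- If his table is known, he needs $k^{1/4-o(1)}$ states to guarantee $1/2+\epsilon$, while $k^{1+o(1)}$ states suffice for $1-\epsilon$. The lower bound rises to $k^{1-o(1)}$ if he must end the game in polynomially many rounds or not at all.

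So the memory required is $\Theta(\log\log k)$ bits with a secret table and $\Theta(\log k)$ bits without one.

## 1 Introduction

The king in the story of Fortnow and Kimmel [FK] has grown old. A sack still arrives from the prince each year. The king would still be content with gold in nearly every year, or with one accusation made in a year when the sack holds stones. The prince still follows a routine that repeats within $k$ years. In his youth the king would memorize the routine and wait for it to come around again. Now he cannot even count to $k$. Can he still win?

The game is the Big Match of Gillette [G]. Blackwell and Ferguson [BF] proved that its value is $1/2$. Fortnow and Kimmel proved that a randomized king can get $1-\epsilon$ when the prince is a deterministic finite automaton of unknown size. Their strategy searches the history for the prince's cycle, and so stores a number of moves proportional to his size.

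The number of states needed to exploit an automaton has been studied for repeated matrix games, where the answer is exponential. Ben-Porath [B] showed that when both players mix over deterministic automata, $2^{o(k)}$ states give no asymptotic advantage over $k$ states. Makarov [M] showed that a deterministic automaton that eventually wins every round of Matching Pennies against all $k$-state opponents needs $2^k$ states, and that this is tight up to a polynomial factor. Peretz [P] studied the memory needed to learn the length of a cycle. Drucker [Dr] studied the prediction of a single bit at a moment chosen by the predictor.

Memory in the Big Match has been studied against unrestricted opponents. Hansen, Ibsen-Jensen and Koucký [HIK] obtain $1/2-\epsilon$ using, with high probability, $O(\log\log n)$ bits in round $n$. Hansen, Ibsen-Jensen and Neyman reduce this to $O(\log n)$ states [HIN2], and to one bit when a clock is available [HIN1]. These strategies secure the value of the game. To our knowledge, the memory needed to do better than the value against an automaton has not been considered.

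We show that the king can beat a prince exponentially larger than himself, provided that he has a secret. He draws his transition table at random once, before play begins. Then, without a clock and without knowing $k$, he obtains the payoff of Fortnow and Kimmel, and with probability $1-\epsilon$ he never uses more than $O(\log\log k+\log(1/\epsilon))$ bits. For fixed $\epsilon$ this is optimal up to a constant factor.

We also show that private coin flips during play cannot replace the secret. Every probabilistic automaton with $m$ states is held to $1/2+\epsilon$ by some prince with polynomially many states. This holds however small the automaton's probabilities are and however long it is willing to wait. The different ways of randomizing a finite-memory strategy are known to be inequivalent (see Main and Randour [MR]). Here the difference is an exponential gap in the memory needed to win one fixed game.

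## 2 Preliminaries

In each round of the Big Match, P1 (the king) plays $h$ or $t$, and P2 (the prince) simultaneously plays $H$ or $T$. The payoffs to P1 are:

| | $H$ | $T$ |
|---|---|---|
| $h$ | $1$ | $0$ |
| $t$ | $0\star$ | $1\star$ |

A starred entry ends the game and becomes the final payoff, so we say that P1 *stops* when he plays $t$. If he never stops, the final payoff is the lim sup of his average payoffs. His *score* is the expected final payoff.

Throughout, P2 is a deterministic finite automaton (DFA) with at most $k\ge 2$ states. Until the game ends P2 sees only $h$. His moves therefore form a word $uv^\omega$ with $|u|+|v|\le k$, and every such word is played by some $k$-state DFA. We call $v$ the *cycle*. There are at most $k2^k$ such words. We write $\log$ for the logarithm to base 2.

A *probabilistic automaton* for P1 consists of a set of states, an initial distribution $\nu$ (a row vector), a column vector $b$, and nonnegative matrices $M_H,M_T$. In state $s$ it stops with probability $b(s)$. If P2 plays $y$, it continues to state $s'$ with probability $M_y(s,s')$, so row $s$ of each matrix sums to $1-b(s)$. For a word $w$, we write $M_w$ for the corresponding product. The probabilities may be arbitrary reals, and there is no clock.

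A *mixed automaton* is a probability distribution over probabilistic automata with a common state set. One of them is drawn before the game. P2's DFA may depend on the distribution but not on the draw. As in [B], the size of a mixed automaton is the size of the common state set. This is what we mean by a secret table.

Our starting point is Theorem 3.3 of [FK].

**Theorem 2.1** *For every $\epsilon>0$, P1 has a probabilistic polynomial-time strategy that scores at least $1-\epsilon$ against every DFA.* □

Besides the usual inequalities of elementary probability, we use two published results.

**Theorem 2.2** *Let $P$ and $P'$ be Markov chains on the same $m$ transient states and two absorbing states. Suppose that $\beta_1P\le P'\le\beta_2P$ entrywise, where $\beta_1>0$. Then every absorption probability of $P'$ is at most $(\beta_2/\beta_1)^m$ times the corresponding one of $P$.* □

This follows from the forest formula [FrW, Chapter 6, §3]. That formula writes an absorption probability as a ratio of two fixed polynomials in the transition probabilities, both homogeneous of degree $m$ with nonnegative coefficients. Dwork and Stockmeyer [DS] use such a comparison for two-way probabilistic automata.

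**Theorem 2.3 (Davis [Da])** *There is an absolute constant $C_D$ such that every finite martingale difference sequence satisfies $E|\sum_i d_i|\le C_D\,E(\sum_i d_i^2)^{1/2}$.* □

## 3 Results

We begin with the small strategy. We then prove lower bounds, first for a known table and then for a secret one.

**Theorem 3.1** *There is an absolute constant $C$ such that for every $0<\epsilon<1/2$, some mixed automaton on the states $1,2,3,\dots$ has the following properties against every $k$-state DFA, for every $k\ge2$.*

1. *It scores at least $1-\epsilon$.*
2. *With probability at least $1-\epsilon$, it never leaves its first $(\epsilon^{-1}\log k)^C$ states and does not stop after the first $k^2(\epsilon^{-1}\log k)^C$ rounds.*

**Proof:** P1 cannot name a position in the cycle. Instead he enters the cycle at a random position and feeds what he reads to a small random graph, which gradually discards starting positions. We show that before they are all discarded, some node of the graph is likely to become a reliable warning of a $T$. The idea is related to isolation by random hashing [VV], but P1 has no room to store a hash value that identifies a position.

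The *gaps* of an infinite word are the number of $H$'s before its first $T$, the number between its first and second $T$, and so on. A gap is infinite if no further $T$ occurs. Given a parameter $n$, a gap is *short* if it is less than $n$.

A *random filter* with parameters $r,n,\eta$ has nodes $(j,c,g)$, where $0\le j<r$, $1\le c\le r$ and $0\le g<n$. We call $j$ the *level*. Each node is *cut* with probability $\eta$ and receives a uniform *label* in $\{1,\dots,r\}$, all independently. A word walks through the filter starting at $(0,1,0)$. At node $(j,c,g)$:

- the letter $H$ leads to $(j,c,g+1)$, except that the walk dies if $g=n-1$;
- the letter $T$ leads to $(j+1,c',0)$, where $c'$ is the node's label, except that the walk dies if the node is cut.

The walk *survives*, and ends, if it reaches level $r$.

Let $\mu$ be a distribution on infinite words. A node is *$\alpha$-good* for $\mu$ if a word drawn from $\mu$ visits it with positive probability and, given a visit, the next letter is $T$ with probability at least $1-\alpha$.

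**Lemma 3.2** *Let $0<\alpha\le1$ and $0<\eta\le\alpha/2$. Suppose that $\mu$ is supported on at most $K$ words, and that with $\mu$-probability at least $1/2$ the first $r$ gaps are short. Then the probability that the filter has no $\alpha$-good node is at most $56\eta/\alpha+K(1-\eta)^r$.*

**Proof:** Reveal the cuts and labels one level at a time. Write $E_j$ and $\mathrm{Var}_j$ for conditioning on the levels below $j$. Those levels determine which nodes of level $j$ are good. Let $\tau$ be the first level with a good node, or $r$ if there is none. Then $\tau$ is a stopping time.

Give each word $y$ that reaches level $j$ the weight $\mu(y)(1-\eta)^{-j}$. Let $z_c$ be the total weight entering $(j,c,0)$, and let $a_{c,g}$ be the total weight that reads a $T$ at $(j,c,g)$. Put
$$Z_j=\sum_c z_c,\qquad Q_j=\sum_c z_c^2,\qquad A_j=\sum_{c,g}a_{c,g}^2 .$$
Let $X_j$ be the part of $Z_j$ due to words whose first $r$ gaps are short. Such words die only at cut nodes, so $X_j$ is a martingale. We have $X_0\ge1/2$ and $Z_0=Q_0=1$.

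Suppose $j<\tau$. Then $a_{c,g}\le(1-\alpha)z_c$ for all $c$ and $g$. Since $\sum_g a_{c,g}\le z_c$, we get $A_j\le(1-\alpha)Q_j$. The cuts are independent, so
$$\mathrm{Var}_j X_{j+1}\le \mathrm{Var}_j Z_{j+1}=\frac{\eta A_j}{1-\eta}\le\eta Q_j. \tag{1}$$
Two distinct nodes have the same label with probability $1/r$, so
$$E_jQ_{j+1}\le\frac{A_j}{1-\eta}+\frac{Z_j^2}{r}\le\Big(1-\frac\alpha2\Big)Q_j+\frac{Z_j^2}{r}. \tag{2}$$
As $E_jZ_{j+1}\le Z_j$, (1) and (2) give
$$E_j[Z_{j+1}^2+Q_{j+1}]\le(1+1/r)(Z_j^2+Q_j).$$
Hence $E[Z_j^2;\,j<\tau]\le 2(1+1/r)^r<6$ for every $j$.

Let $S=\sum_{j<r}E[Q_j;\,j<\tau]$. Summing (2) gives $S\le1+(1-\alpha/2)S+6$, so $S\le14/\alpha$. By (1), $E(X_\tau-X_0)^2\le14\eta/\alpha$, and therefore $\Pr[X_\tau=0]\le56\eta/\alpha$.

If there is no good node, then $\tau=r$, and either $X_\tau=0$ or some word in the support survives. Each word survives with probability at most $(1-\eta)^r$. □ Lemma 3.2

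Let $\delta=\epsilon/4$ and $\ell_0=\lceil C_0/\delta^2\rceil$, where $C_0$ is a large absolute constant. The strategy runs in stages $s=1,2,\dots$. Stage $s$ uses
$$K=2^s,\quad \ell=\ell_0+s,\quad \alpha=\ell^{-2},\quad\eta=\ell^{-3},\quad r=2\ell^4,\quad D=\ell r,\quad n=\ell D .$$
The secret consists of one independent random filter for each stage. Figure 1 gives the strategy. P1 plays $h$ except where it says otherwise.

```
STAGE s:
10: READ until D consecutive short gaps have been seen.
20: FOR each i in {0,...,ℓ-1} and each node e of this stage's filter,
    make one ATTEMPT, consisting of lines 30-60.
30:    DRAW J in {1,...,ℓ} with Pr[J ≤ j] = (1-δ)^(ℓ-j).
40:    PROBE:
         Wait, ending the wait after each round with probability 1/(2K).
         Read i·r gaps, ending the probe as soon as one is not short.
         Walk through the filter until the walk dies, survives or is at e.
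50:    IF the probe reached e (a SIGNAL) THEN
         IF J = 1, PLAY t.
         ELSE PLAY h, LET J := J-1, and end the attempt if P2 played H.
60:    With probability 1/(Kℓ²) end the attempt. Otherwise GOTO 40.
70: BEGIN stage s+1.
```

*Figure 1: The strategy of Theorem 3.1.*

As in [FK], P1 is *tricked* if he stops against an $H$, and P2 gets one chance to trick him in each attempt. The geometric law of $J$ follows the stopping rules of [BF] and [K], in which earlier chances of success pay for later risks.

**Lemma 3.3** *P1 is tricked with probability at most $2\delta$.*

**Proof:** Consider one attempt. Condition on the filters, on the play before the attempt, and on the coins that it will use in lines 40 and 60. These determine how the attempt would run if P1 never stopped. In that run at most one signal is followed by $H$.

Suppose that this is the $j$th signal and $j\le\ell$, since otherwise P1 cannot be tricked in this attempt. Then he is tricked exactly when $J=j$, and he stops exactly when $J\le j$. By line 30,
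$$\Pr[J=j]\le\delta\Pr[J\le j]+(1-\delta)^{\ell-1}.$$
Now sum over all attempts. P1 stops at most once, and a stage has $\ell r^2n=8\ell^{15}$ attempts. So he is tricked with probability at most $\delta+\sum_{\ell>\ell_0}8\ell^{15}(1-\delta)^{\ell-1}$. For large $C_0$ this is at most $2\delta$. □ Lemma 3.3

**Lemma 3.4** *Let $s^*=\lceil\log k\rceil+1$. P1 begins stage $s^*+1$ with probability at most $\delta$.*

**Proof:** In stage $s^*-1$ we have $K\ge k$, so each wait lasts at least $k$ rounds with probability at least $1/2$. Completing that stage takes at least $\ell_0$ waits. Hence the probability that stage $s^*$ begins before P2 has entered his cycle is at most $2^{-\ell_0}$.

Suppose that stage $s^*$ begins inside the cycle and that its line 10 terminates. Let $I_i$ be the set of positions of the cycle from which the first $ir$ gaps are short. These sets are nested and $|I_0|\le k<2^\ell$. Since line 10 terminated, $I_\ell$ is nonempty. So $|I_{i+1}|\ge|I_i|/2$ for some $i<\ell$. Fix the least such $i$.

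Choose a uniform position in $I_i$, read $ir$ gaps together with their closing $T$'s, and let $\mu$ be the law of the remaining word. This law does not depend on the filter. By Lemma 3.2, the filter has an $\alpha$-good node $e$ except with probability at most
$$56/\ell+2^\ell\exp(-2\ell)\le57/\ell.$$

Consider the attempt for $(i,e)$. The starting positions that produce a signal form a nonempty set, and for at most an $\alpha$ fraction of them the signal is followed by $H$. After a wait, any two positions of the cycle have probabilities within a factor of 2, because $(1-1/(2K))^K\ge1/2$. So, whatever has happened before, a probe signals with probability at least $1/(2K)$, and given a signal the next letter is $H$ with probability at most $2\alpha$.

Imagine the probes continuing up to the $\ell$th signal. Their expected number is at most $2K\ell$, so line 60 interrupts them with probability at most $2/\ell$. One of the signals is followed by $H$ with probability at most $2\alpha\ell=2/\ell$. If neither happens, P1 stops. Altogether he passes stage $s^*$ with probability at most $2^{-\ell_0}+61/\ell_0\le\delta$. □ Lemma 3.4

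Every attempt ends almost surely. So if P1 is not tricked and does not pass stage $s^*$, he either stops against a $T$ or stays in line 10 of some stage forever. In the second case, every $D$ consecutive gaps from then on include one of length at least $n$. The density of $T$ is then at most $D/n=1/\ell\le\delta$. Therefore P1 scores at least $1-4\delta=1-\epsilon$.

Within a stage P1 remembers only his place in the program, $i$, $e$, $J$, a count of gaps, the length of the current gap, and a node of the filter. This takes $\ell^{O(1)}$ states. The number $K$ appears only in the transition probabilities. If we number the states stage by stage, the stages up to $s^*$ occupy the first $(\epsilon^{-1}\log k)^{O(1)}$ states.

If line 10 terminates at all, then by periodicity it does so within $k+Dn$ rounds. An attempt makes at most $K\ell^2$ probes in expectation, each of expected length at most $2K+Dn+1$. Up to stage $s^*$ we have $K\le4k$. So the expected number of rounds spent in these stages, apart from a line 10 that never terminates, is at most $k^2(\epsilon^{-1}\log k)^{O(1)}$. Markov's inequality and Lemma 3.4 give property 2. □ Theorem 3.1

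When $k$ is known, the automaton can be made finite. The secret can also be exchanged for about $k$ times as many states, by the sampling argument of Althöfer [A] and Lipton and Young [LY].

**Corollary 3.5** *For every $k\ge2$ and $0<\epsilon<1/2$ there are*

1. *a mixed automaton with $(\epsilon^{-1}\log k)^{O(1)}$ states, and*
2. *a single probabilistic automaton with $k(\epsilon^{-1}\log k)^{O(1)}$ states,*

*each of which scores at least $1-\epsilon$ against every $k$-state DFA. Against each such DFA, each of them stops after the first $k^2(\epsilon^{-1}\log k)^{O(1)}$ rounds with probability at most $\epsilon$.*

**Proof:** Apply Theorem 3.1 with $\epsilon/4$, and replace all states beyond its bound by one state that plays $h$ forever. The result scores at least $1-\epsilon/2$ and stops late with probability at most $\epsilon/4$. This proves part 1.

Draw $O(k/\epsilon^2)$ independent automata from this mixture. Apply Hoeffding's inequality and take a union bound over P2's at most $k2^k$ words. For some outcome of the draws, the average score and the average probability of stopping late are within $\epsilon/2$ of their means against every word. The disjoint union of these automata, started in a uniformly chosen one, proves part 2. □

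Could a cleverer automaton be small without any secret? The next theorem says no.

**Theorem 3.6** *Let $0<\epsilon<1/2$, and let P1 use a single probabilistic automaton with $m$ states.*

1. *Some DFA with $O(\epsilon^{-3}m^4\log(m/\epsilon))$ states holds his score to at most $1/2+2\epsilon$.*
2. *For every integer $\tau\ge1$, some DFA with $\lceil\epsilon^{-2}m\ln(1+\tau/\epsilon)\rceil$ states holds his score to at most $1/2+2\epsilon+\Pr[\text{P1 stops after the first }\tau\text{ rounds}]$.*

**Proof:** Let $a=1/2+\epsilon$. For a finite word $w$ and a starting state $s$, define P2's *credit*
$$c_w(s)=a\Pr\nolimits_s[\text{P1 stops during }w]-\Pr\nolimits_s[\text{P1 stops against a }T\text{ during }w].$$
Then $|c_w(s)|\le1$ and $c_{uw}=c_u+M_uc_w$. Inequalities between vectors are coordinatewise. P2 wants a cycle with few $H$'s on which his total credit is almost nonnegative. The following lemma is a diagonal argument against several gamblers at once, in the tradition of Ville [V].

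**Lemma 3.7** *For every positive vector $\theta$ and every $\ell\ge1$ there is a word $w$ of length $\ell$ such that $c_w>-\theta$ and, if at least half of its letters are $H$,*
$$\prod_s\big(1+c_w(s)/\theta(s)\big)>\exp(\epsilon^2\ell).$$

**Proof:** We build $w$ letter by letter, keeping every $\theta(s)+c_u(s)$ positive. Given the prefix $u$, let
$$\rho_s=\frac{(M_ub)(s)}{\theta(s)+c_u(s)}.$$
If $\sum_s\rho_s\ge4\epsilon$, append $H$. This multiplies the product by $\prod_s(1+a\rho_s)\ge1+4\epsilon a$.

Otherwise append $T$. This multiplies the product by $\prod_s(1-(1-a)\rho_s)\ge1-4\epsilon(1-a)$, and every factor is positive.

Finally, $(1+4\epsilon a)(1-4\epsilon(1-a))\ge1+4\epsilon^2>\exp(2\epsilon^2)$. □ Lemma 3.7

We prove part 2 first. Take $\theta(s)=\epsilon/\tau$ for all $s$, and let $\ell$ be the stated number of states. The product in Lemma 3.7 is at most $(1+\tau/\epsilon)^m\le\exp(\epsilon^2\ell)$, so fewer than half of the letters of $w$ are $H$. Let P2 play $w^\omega$. His total credit over the first $\tau$ copies of $w$ is at least $-\epsilon$. Hence stops during these copies contribute to the score at most $a$ times their probability, plus $\epsilon$. Never stopping pays less than $1/2$. This proves part 2.

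For part 1, P2 cannot afford a fixed loss in every cycle, since P1 may wait arbitrarily long. We choose $\theta$ so that every loss can be repaid. Put
$$N=\lceil m^2/\epsilon\rceil,\qquad \Lambda=(2mN)^m,\qquad B=mN\Lambda^2,\qquad \ell=\lceil\epsilon^{-2}m\ln(1+B)\rceil .$$
For a vector $\theta\ge0$ define
$$F(\theta)(s)=\frac1B\max\{c_w(s):\ |w|=\ell,\ c_w\ge-\theta\}.$$
The word $H^\ell$ always qualifies, so $0\le F(\theta)\le1/B$. The map $F$ is monotone and takes finitely many values. Iterating it from $0$ therefore reaches a fixed point $\theta$.

Call a word $w$ of length $\ell$ a *block* if $c_w\ge-\theta$. Every block satisfies $c_w\le B\theta$. For each state $s$, some block $w_s$ has $c_{w_s}(s)=B\theta(s)$.

Apply Lemma 3.7 to $\theta+\zeta\mathbf 1$, with $\zeta>0$ so small that every word of length $\ell$ with $c_w>-\theta-\zeta\mathbf 1$ is a block. We obtain a block $d$ whose product is at most $(1+B)^m\le\exp(\epsilon^2\ell)$. So fewer than half of the letters of $d$ are $H$.

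P2's cycle will consist mostly of copies of $d$. The remaining blocks will steer P1 to states where the losses can be recovered. Let $p(s,s')$ be the maximum of $M_w(s,s')$ over all blocks $w$, and define
$$\Theta(s)=\max\ p(s_0,s_1)\cdots p(s_{j-1},s_j)\,\theta(s_j),$$
where the maximum is over all paths with $s_0=s$ and $j\ge0$. Since $p\le1$, it is attained on a path with distinct states. Also $\theta\le\Theta\le1/B$.

**Claim 3.8** *If $u$ is a concatenation of at most $N$ blocks, then $M_u\Theta\le\Lambda\Theta$.*

**Proof:** Take a run on $u$ from $s$ that does not stop. List its states at the block boundaries and erase the loops. We get distinct states $s=s_0,\dots,s_j$, ending in the final state, and block numbers $i_1<\dots<i_j$ such that block $i_q$ takes the run from $s_{q-1}$ to $s_q$.

Since $j<m$, there are at most $\Lambda$ such descriptions. By the Markov property, a given description applies with probability at most $\prod_q p(s_{q-1},s_q)$. This product times $\Theta(s_j)$ is at most $\Theta(s)$. □ Claim 3.8

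For a block $w$ let $g_w=c_w+\theta\ge0$, and extend $g$ to concatenations of blocks by $g_{uw}=g_u+M_ug_w$. By Claim 3.8, every concatenation $W$ of $N$ blocks satisfies
$$c_W\ge g_W-N\Lambda\Theta. \tag{3}$$
For each state $s$, take a path with distinct states that attains $\Theta(s)$. Let $u_s$ consist of blocks attaining the values of $p$ along this path, followed by $w_{s_j}$. Then $u_s$ has at most $m$ blocks and $g_{u_s}(s)\ge B\Theta(s)$.

We now build $W$, starting from the empty word. For each state $q$ in turn, let $U$ be the word built so far, choose $s$ to maximize $M_U(q,s)\Theta(s)$, and append $u_s$. This uses at most $m^2$ blocks in all. Then append copies of $d$ until there are $N$ blocks.

With $U$ and $s$ as they were at $q$'s turn,
$$g_W(q)\ge M_U(q,s)\,B\,\Theta(s)\ge\frac Bm(M_U\Theta)(q)\ge\frac{B}{m\Lambda}(M_W\Theta)(q).$$
The last step applies Claim 3.8 to the part of $W$ after $U$. Together with (3) this gives
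$$c_W\ge N\Lambda\,(M_W\Theta-\Theta).$$

Let P2 play $W^\omega$. His credit over any number $j$ of cycles telescopes:
$$\sum_{i<j}\nu M_W^i\,c_W\ \ge\ -N\Lambda\,\nu\Theta\ \ge\ -N\Lambda/B\ \ge\ -\epsilon .$$
So $\Pr[\text{P1 stops against a }T]\le a\Pr[\text{P1 stops}]+\epsilon$. The fraction of $H$'s in $W$ is at most $1/2+m^2/N\le a$, so never stopping pays at most $a$. The score is therefore at most $a+\epsilon$. The DFA has $N\ell=O(\epsilon^{-3}m^4\log(m/\epsilon))$ states. □ Theorem 3.6

That construction needs P1's table. Against a secret table, P2 can use a random cycle.

**Theorem 3.9** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that the following holds whenever $\log k\ge C_\epsilon m^3$. If $w$ is uniform in $\{H,T\}^k$, then every mixed automaton with $m$ states has average score at most $1/2+\epsilon$ against $w^\omega$.*

**Proof:** By linearity it suffices to treat one probabilistic automaton. P1 may read the cycle arbitrarily often before he stops. So we must show that in one pass, from any state, his advantage is small *relative to his probability of stopping in that pass*, however tiny that probability is.

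Let $x_0,x_1,\dots$ be independent uniform letters. Put $\xi_i=1$ if $x_i=T$ and $\xi_i=-1$ otherwise, and write $E_i$ for conditioning on $x_0,\dots,x_{i-1}$. For a nonnegative row vector $\nu$, let
$$\nu_i=\nu M_{x_0\cdots x_{i-1}},\qquad f_i=\nu_ib .$$
When $\nu$ is the initial distribution, $f_i$ is the probability, given the letters, that P1 stops in round $i$.

Let $M=(M_H+M_T)/2$. For an integer $L\ge2$ put
$$\lambda_L=1-1/L,\qquad G_L=(I-\lambda_LM)^{-1},\qquad V_L=G_Lb .$$
Consider the Markov chain that stops according to $b$, moves according to $\lambda_LM$, and otherwise is killed. Its expected numbers of visits are given by $G_L$, and its probabilities of stopping by $V_L$. We have $G_L(s,s)\le L$ and $\nu V_L=E\sum_i\lambda_L^if_i$. Also $\lambda_L^i\ge1/4$ for $i\le L$.

**Lemma 3.10** *For $2\le L\le k$, all $\nu\ge0$ and all states $q,s$:*

*(a)* $\big\|\sum_i\lambda_L^if_i\big\|_2\le3^m\,\nu V_L$.

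*(b)* $V_k\le(2k/L)^mV_L$.

*(c)* $G_L(q,s)V_L(s)\le G_L(s,s)V_L(q)$.

*(d)* $V_L(s)\le L\,V_k(s)/G_k(s,s)$.

**Proof:** (a) Let $\phi(s)\le1$ be the norm when the automaton starts in $s$. Conditioning on $x_0$ and using Minkowski's inequality,
$$\phi(s)\le b(s)+\lambda_L\sqrt{\tfrac12(M_H\phi)(s)^2+\tfrac12(M_T\phi)(s)^2}.$$
For $y\ge z\ge0$ we have $\sqrt{(y^2+z^2)/2}\le\frac34y+\frac14z$, since the left side is convex in $z$ and the inequality holds at $z=0$ and $z=y$. So $\phi\le b+\lambda_LM'\phi$, where each row of $M'$ mixes the corresponding rows of $M_H$ and $M_T$ with weights $3/4$ and $1/4$ in some order.

Hence $\phi\le(I-\lambda_LM')^{-1}b$. Since $M/2\le M'\le3M/2$, Theorem 2.2 bounds this by $3^mV_L$. Minkowski's inequality extends the bound to every $\nu$.

(b) Each transition probability of the chain for $k$ is between $L/k$ and $2$ times that of the chain for $L$. Apply Theorem 2.2.

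(c) If $p$ is the probability that the chain started at $q$ ever visits $s$, then $G_L(q,s)=p\,G_L(s,s)$ and $V_L(q)\ge p\,V_L(s)$.

(d) The ratio $V_L(s)/G_L(s,s)$ is the probability that the chain started at $s$ stops before returning to $s$. This is nondecreasing in $L$. □ Lemma 3.10

Put $Y_i=\nu_iV_k$. Then $\lambda_k^iY_i=E_i\sum_{j\ge i}\lambda_k^jf_j$, which is a supermartingale. Doob's $L^2$ inequality and Lemma 3.10(a) give
$$E\max_{i<k}Y_i\le8\cdot3^m\,Y_0. \tag{4}$$

The next lemma bounds P1's advantage from above. The one after it bounds his probability of stopping from below.

**Lemma 3.11** *Let $R\ge2$, $i_0$ and $i_1$ be integers with $R^{2m+1}\le i_0\le k/2$ and $i_1\le k$. Then*
$$E\Big|\sum_{i_0\le i<i_1}f_i\xi_i\Big|\le48\,C_D\,6^mR^{-1/2}\,Y_0 .$$

**Proof:** By Theorem 2.3 it suffices to show that $ES\le48\cdot6^mR^{-1/2}Y_0$, where $S=(\sum_{i_0\le i<k}f_i^2)^{1/2}$.

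One of the $m+1$ intervals $(R^{2j},R^{2j+2})$, $0\le j\le m$, contains none of the numbers $G_k(s,s)$. For this $j$ put $L=R^{2j+1}\le i_0$. Call $s$ *fast* if $G_k(s,s)\le L/R$, and *slow* if $G_k(s,s)\ge LR$. Every state is one or the other.

Choose an independent uniform offset $o\in\{0,\dots,L-1\}$. Below, $\sum'$ ranges over the $i\equiv o\pmod L$ with $0\le i<k$. The corresponding intervals $[i,i+L)$ cover $[i_0,k)$. Split $\nu_i$ into its fast and slow coordinates, and accordingly write $f_i+\dots+f_{i+L-1}=U_i+W_i$. Then
$$S\le{\sum}'U_i+\Big({\sum}'W_i^2\Big)^{1/2}.$$

For the fast part, $E_iU_i\le4\sum_{s\text{ fast}}\nu_i(s)V_k(s)$. Also $\sum_{i<k}E\nu_i\le4\nu G_k$. By Lemma 3.10(c),
$$E{\sum}'U_i\le\frac{16}L\sum_{s\text{ fast}}(\nu G_k)(s)V_k(s)\le\frac{16m}{R}Y_0. \tag{5}$$

For the slow part, let $y_i=\sum_{s\text{ slow}}\nu_i(s)V_L(s)$. Lemma 3.10(a) gives $E_iW_i^2\le16\cdot9^my_i^2$, and Lemma 3.10(d) gives $y_i\le Y_i/R$.

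The coefficient of $M^j$ in the series for $G_kG_L$ is at most $\lambda_k^j/(\lambda_k-\lambda_L)\le2L\lambda_k^j$. Hence
$$E{\sum}'y_i\le\frac4L\,\nu G_kG_Lb\le8Y_0 .$$
It follows that $E\sum'W_i^2/Y_i\le128\cdot9^mY_0/R$. Here a term with $Y_i=0$ has $W_i=0$ and counts as zero. By Cauchy–Schwarz and (4),
$$E\Big({\sum}'W_i^2\Big)^{1/2}\le\Big(E\max_{i<k}Y_i\cdot E{\sum}'\frac{W_i^2}{Y_i}\Big)^{1/2}\le32\cdot27^{m/2}R^{-1/2}Y_0 .$$
Adding (5) gives the bound on $ES$. □ Lemma 3.11

**Lemma 3.12** *Let $0<\delta<1$, $i_0\le k$ and $n=\lceil16\cdot9^m/\delta\rceil$. Suppose that $L=\lfloor i_0/(2mn)\rfloor$ is at least 2. Then with probability at least $1-2\delta$,*
$$\sum_{i<i_0}f_i\ge\gamma Y_{i_0},\qquad\text{where }\gamma=\frac{\delta}{16n}\Big(\frac L{2k}\Big)^m.$$

**Proof:** Take $n$ consecutive intervals of length $2mL$ inside $[0,i_0)$. For the interval starting at $i$, let $U=\sum_{j<2mL}\lambda_L^jf_{i+j}$. By Lemma 3.10(c),
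$$\sum_{j\ge0}(j+1)\lambda_L^j\,E_if_{i+j}=\nu_iG_LV_L\le mL\,\nu_iV_L .$$
So the terms with $j\ge2mL$ make up at most half of $\nu_iV_L$, and $E_iU\ge\nu_iV_L/2$.

By Lemma 3.10(a) and the Paley–Zygmund inequality, $U\ge\nu_iV_L/4$ with conditional probability at least $9^{-m}/16$. This event is decided by the end of the interval. Therefore it occurs in some interval, except with probability at most $\exp(-1/\delta)\le\delta$. In that interval $U\ge\frac14(L/2k)^mY_i$, by Lemma 3.10(b).

Finally, $E_iY_{i_0}\le4Y_i$. By Markov's inequality and a union bound, $Y_{i_0}\le(4n/\delta)Y_i$ holds at all $n$ starting points, except with probability at most $\delta$. □ Lemma 3.12

We may assume $\epsilon\le1$. Let $\beta=\epsilon/4$, $\delta=\beta/m$ and $i_0=\lfloor\beta k\rfloor$. For large $C_\epsilon$, Lemma 3.12 applies with $\gamma\ge\exp(-O_\epsilon(m^2))$. So there is an integer $2\le R\le\exp(O_\epsilon(m^2))$ with
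$$48\,C_D\,6^mR^{-1/2}\le\delta\beta\gamma.$$
The implied constants do not depend on $k$, so for large $C_\epsilon$ we also have $R^{2m+1}\le i_0$.

Condition on the first $i_0$ letters and apply Lemma 3.11 to the remaining ones, with $\nu_{i_0}$ in place of $\nu$. Markov's inequality and Lemma 3.12 show that, with probability at least $1-3\delta$,
$$\Big|\sum_{2i_0\le i<k}f_i\xi_i\Big|\le\beta\sum_{i<k}f_i. \tag{6}$$
Call a word of length $k$ *balanced* if (6) holds from each of the $m$ starting states. A uniform word is balanced with probability at least $1-3\beta$.

Now let P2 play $w^\omega$. Number the rounds from 0, let $\tau$ be the round in which P1 stops, and let $\xi$ be $1$ or $-1$ according as P2 plays $T$ or $H$ in that round. Probabilities are now over both $w$ and P1's coins. By averaging, there is a fixed $c\in\{0,\dots,k-1\}$ such that
$$\Pr[\tau<\infty\text{ and }(\tau-c)\bmod k<2i_0]\le2\beta .$$
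From round $c$ on, divide play into passes of length $k$. Every pass reads the same rotation of $w$, and this rotation is uniform. We split $E[\xi;\,\tau<\infty]$ into three parts.

1. Stops before round $c$ contribute $0$, because P2's letter in such a round has not been seen before.
2. Stops in the first $2i_0$ rounds of a pass contribute at most $2\beta$, by the choice of $c$.
3. The remaining stops contribute at most $4\beta$. If the rotation is balanced, then by (6) each pass contributes at most $\beta$ times the probability of stopping in it, for a total of at most $\beta$. The rotation is unbalanced with probability at most $3\beta$.

If P1 never stops, he receives the fraction of $H$'s in $w$, whose expected distance from $1/2$ is at most $1/(2\sqrt k)$. So for large $C_\epsilon$ his score is at most
$$\frac12+\frac12E[\xi;\,\tau<\infty]+\frac1{2\sqrt k}\le\frac12+3\beta+\frac1{2\sqrt k}\le\frac12+\epsilon .$$
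□ Theorem 3.9

**Corollary 3.13** *Fix a target score strictly between $1/2$ and $1$, and let $m$ be the least number of states with which P1 can guarantee it against all $k$-state DFAs.*

1. *For mixed automata, $\log m=\Theta(\log\log k)$.*
2. *For single probabilistic automata, $\log m=\Theta(\log k)$.*
3. *Suppose that the target is $1-\epsilon$ with $\epsilon<1/4$, and fix $d>2$. For single probabilistic automata that, against every $k$-state DFA, stop after the first $k^d$ rounds with probability at most $\epsilon$, we have $\Omega(k/\log k)\le m\le k(\log k)^{O(1)}$.*

**Proof:** The upper bounds are Corollary 3.5. The lower bounds are Theorem 3.9 and the two parts of Theorem 3.6, each applied with a sufficiently small constant. □

## 4 Conclusion and Open Questions

A single well-timed prediction is enough to win the Big Match, and a king with a secret can make it with too little memory to store the length of the prince's cycle. Our bounds determine the number of bits he needs up to a constant factor, both with and without the secret. They do not determine the number of states. We made no effort to reduce the exponent in Theorem 3.1, and it is far from the exponent $1/3$ of Theorem 3.9. Is $\Theta(\log k)$ the right number of states for a mixed automaton? For a known table and unlimited time, can the lower bound $k^{1/4-o(1)}$ be raised to $k^{1-o(1)}$?

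Our king uses both a secret table and fresh coins, and Theorem 3.6 shows that the coins alone are not enough. We do not know whether the secret alone is enough. Can a mixture of deterministic automata with $(\log k)^{O(1)}$ states score $1-\epsilon$ against every $k$-state prince?
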